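# Off-Median Random Projection Trees Are Dimension-Free Classifiers for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A space partition can be turned into a multilabel classifier for approximate nearest neighbor (ANN) search by letting the training queries in each cell vote for their nearest neighbors. This natural classifier is known to be consistent when the cell diameters vanish, which can require a training set exponential in the dimension. We ask whether an unsupervised tree finds $(1+\varepsilon)$-approximate neighbors at a rate that is uniform over all dimensions and query distributions. For random projection trees, we show that this holds if and only if the split point is not always the median. If the split fractile has root mean square distance $\kappa$ from $1/2$, the worst-case error after $n$ training queries decays as $n^{-\Theta(\min(\varepsilon,\kappa)^2)}$. In particular, a tree that splits at the fractile $1/3$ needs only polynomially many training queries in the corpus size, although it is grown without seeing the corpus. We also prove that no unsupervised partition improves on its rate exponent by more than a constant factor.

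## 1 Introduction

Random projection (RP) trees are a standard index structure for approximate nearest neighbor (ANN) search. Traditionally, a query is routed to a leaf and compared with the corpus points stored there. Hyvönen et al. (2022) proposed to use such trees as multilabel classifiers instead: each leaf reports the corpus points that are most often among the nearest neighbors of its training queries. They proved that this *natural classifier* is consistent if the diameter of the query's cell tends to zero. In high dimensions that condition takes effect very late. For uniform queries on a sphere in $\mathbb R^d$, the cells stay wide until their number is exponential in $d$.

This article asks whether the natural classifier has to wait for its cells to shrink. We allow a relative error $\varepsilon$ in the distances, and look for an error bound that holds in every dimension and for every query distribution. The answer depends on where the nodes are split. With median splits, as used by Hyvönen et al. (2022), there is no such bound, even for a corpus of two points. With any other fixed or random fractile in $[1/4,3/4]$, the error decays polynomially in the training set size. One tree then serves every corpus, every number of neighbors and every $\varepsilon$; only its leaf labels change.

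We fix notation in Sec. 2, define the loss in Sec. 3, and discuss earlier work in Sec. 4. In Sec. 5.1 we give a sufficient condition for a small error that does not involve cell diameters. In Sec. 5.2 we verify it for off-median RP trees, which gives our main result (Theorem 3). In Sec. 6 we show that median splits fail and that the exponent in Theorem 3 has the correct order.

## 2 Background and notation

Logarithms are natural unless a base is shown. The letter $C$ denotes a large absolute constant whose value may change between occurrences. The total mass of a measure $M$ is $|M|$.

### 2.1 The natural classifier

Let $c_1,\dots,c_m\in\mathbb R^d$ be distinct corpus points and let $1\le k<m$. Write $r_1(x)\le\dots\le r_m(x)$ for their sorted Euclidean distances from $x$, and $\mathrm{NN}_k(x)$ for the indices of the $k$ closest. All ties are broken by index.

The query $X$ and the training points $X_1,\dots,X_n$ are independent draws from a distribution $\mu$. Our only assumption is that $\mu$ has no atoms. The empirical distribution of the training points is $\nu$.

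Consider a partition of $\mathbb R^d$ in which every cell contains a training point. The score $\hat\eta_j(x)$ is the proportion of the training points $X_i$ in the cell of $x$ for which $j\in\mathrm{NN}_k(X_i)$. For an ensemble of partitions, the scores are averaged. The natural classifier returns $\{j:\hat\eta_j(x)>\tau\}$ for a threshold $\tau$. We mainly use the version that returns the set $S(x)$ of the $k$ highest-scoring labels.

### 2.2 Random projection trees

An RP tree is specified by a maximum height $\ell\in\{1,2,\dots,\infty\}$ and the law of a fractile $\beta\in[1/4,3/4]$. A node of depth less than $\ell$ with $N\ge4$ training points is split as follows.

1. Draw $v\sim N(0,I_d)$ and $\beta$, independently of each other and of everything else.
2. Let $t(v)$ be the $\lceil\beta N\rceil$-th smallest projection $\langle v,X_i\rangle$ of the node's points.
3. Send the halfspace $H(v)=\{x:\langle v,x\rangle\le t(v)\}$ to the left child and its complement to the right child.

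The choice $\beta=1/2$ gives the median tree, and a uniform $\beta$ gives the tree of Dasgupta and Sinha (2015). We set
$$
\kappa:=\big(E(\beta-1/2)^2\big)^{1/2},\qquad h:=\min(\ell,\log n).
$$
Almost surely, each child receives between $N/7$ and $6N/7$ points. Hence the height of the tree is at most $7h$.

## 3 Approximate correctness as a multilabel loss

Define the labels that must be returned and the labels that may be returned by
$$
\mathrm{In}(x):=\{j:(1+\varepsilon)\|x-c_j\|<r_{k+1}(x)\},\qquad
\mathrm{Out}(x):=\{j:\|x-c_j\|\le(1+\varepsilon)r_k(x)\}.
$$
A label set $S$ is *$\varepsilon$-correct* for $x$ if $\mathrm{In}(x)\subseteq S\subseteq\mathrm{Out}(x)$. For $k=1$, a single label is $\varepsilon$-correct exactly when it is a $(1+\varepsilon)$-approximate nearest neighbor in the usual sense. The risk is
$$
\mathcal R_\varepsilon:=\Pr\{S(X)\text{ is not $\varepsilon$-correct for }X\},
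$$
where the probability is over the query, the training set and the partition.

When $r_{k+1}(x)>(1+\varepsilon)r_k(x)$, the only $\varepsilon$-correct set is $\mathrm{NN}_k(x)$. The exact 0-1 risk is therefore at most $\mathcal R_\varepsilon+\Pr\{r_{k+1}(X)\le(1+\varepsilon)r_k(X)\}$.

Let $\mathcal R^{\sup}_\varepsilon$ be the supremum of $\mathcal R_\varepsilon$ over all dimensions, all atomless $\mu$, and all corpora of size $m$. Our question is whether $\mathcal R^{\sup}_\varepsilon\to0$ as $n,\ell\to\infty$, and at what rate.

## 4 Related work

The closest work is that of Hyvönen et al. (2022) and its journal version (Hyvönen et al., 2024), which also verifies the diameter condition for RP trees. These results concern a fixed dimension and a fixed distribution. The authors ask for convergence rates, but not for uniformity over the dimension.

Quantitative analyses of RP trees depend on an intrinsic dimension. Dasgupta and Freund (2008) bound the rate at which the cells shrink. Their trees add either a random offset or splits by distance from the mean, the latter for cells that contain very different scales; our counterexample for the median is a configuration of that kind. Dasgupta and Sinha (2015) analyze exact search by lookup. For doubling measures, their guarantee uses leaves of size exponential in the doubling dimension.

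Learning an index from sample queries was studied by Cayton and Dasgupta (2007). Khanna et al. (2026) learn a tree with linear space and $o(md)$ query time for exact search, assuming Gaussian-like marginals and the existence of a perfect balanced halfspace tree. We need neither assumption, but we allow approximation and polynomial space.

Purpose-built structures answer worst-case $(1+\varepsilon)$-approximate queries quickly in space roughly $m^{O(1/\varepsilon^2)}$ (Indyk and Motwani, 1998; Kushilevitz et al., 2000). Andoni et al. (2006) show that this exponent is necessary for a constant number of memory probes. These structures are built from the corpus and $\varepsilon$, and they search over distance scales. We show that a plain unsupervised tree reaches the same order of exponent on random queries.

Our proof borrows several ideas. Tracking a concave potential down a tree follows Kearns and Mansour (1999), and our potential is the affinity of three measures of Matusita (1967). That a random hyperplane weakly learns a large-margin class is explained by Blum (2006). The difficulty here is that our thresholds are dictated by all the points in the node, most of which may be irrelevant to the two classes being separated. Lemma 1 adapts the removal of dense clusters by Andoni and Razenshteyn (2015), which we use only in the analysis. Lemma 2 is a local form of the projection argument of Diaconis and Freedman (1984).

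## 5 Dimension-free consistency of partitioning classifiers

### 5.1 Sufficient condition

For $i\ne j$, let
$$
A_{ij}:=\{x:\|x-c_i\|>(1+\varepsilon)\|x-c_j\|\},\qquad B_{ij}:=\{y:\|y-c_i\|\le\|y-c_j\|\}.
$$
A point $y$ *conflicts* with a query $x$ if $x\in A_{ij}$ and $y\in B_{ij}$ for some $i\neq j$. A wide cell is harmless as long as it contains few conflicts. We measure how much a partition mixes two finite measures $P$ and $Q$ by
$$
\Phi(P,Q):=\sum_{\text{cells }R}\big(P(R)\,Q(R)\,\nu(R)\big)^{1/3}.
$$
Because of the third factor, a split lowers $\Phi$ whenever it divides either $P$ or $Q$ in a different proportion than it divides the training points.

**Theorem 1.** *Suppose that, with probability at least $1-\delta$, every cell satisfies $\mu(R)\le\Lambda\nu(R)$. Then*
$$
\mathcal R_\varepsilon\le(m+1)\Big(\delta+\Lambda^{2/3}\sum_{i\ne j}E\,\Phi\big(\mu|_{A_{ij}},\nu|_{B_{ij}}\big)\Big).
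$$
*The bound also holds for an ensemble of any number of partitions drawn by the same rule. For the classifier with threshold $\tau\in(0,1)$, it holds with $1/\min(\tau,1-\tau)$ in place of $m+1$.*

*Proof.* Suppose $y$ does not conflict with $x$. If $j\in\mathrm{In}(x)$, then $c_j$ is strictly closer to $y$ than each of the $m-k$ corpus points outside $\mathrm{NN}_k(x)$. If $i\notin\mathrm{Out}(x)$, then each of the $k$ points in $\mathrm{NN}_k(x)$ is strictly closer to $y$ than $c_i$. Thus $\mathrm{In}(x)\subseteq\mathrm{NN}_k(y)\subseteq\mathrm{Out}(x)$.

Let $W=W(x)$ be the proportion of conflicting training points in the cell of $x$, averaged over the ensemble. Labels in $\mathrm{In}(x)$ score at least $1-W$, and labels outside $\mathrm{Out}(x)$ score at most $W$. So the thresholded set is $\varepsilon$-correct when $W<\min(\tau,1-\tau)$.

We claim that $S(x)$ is $\varepsilon$-correct when $W<1/(m+1)$. The scores sum to $k$, so at most $k$ of them exceed $k/(k+1)$. This gives $\mathrm{In}(x)\subseteq S(x)$. Each score is at most $1$, so the $k$-th largest is at least $1/m>W$. This gives $S(x)\subseteq\mathrm{Out}(x)$.

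For a single partition,
$$
\int W\,d\mu\le\sum_{i\ne j}\sum_R\frac{\mu(A_{ij}\cap R)\,\nu(B_{ij}\cap R)}{\nu(R)}.
$$
If $a\le\Lambda c$ and $b\le c$, then $ab/c\le\Lambda^{2/3}(abc)^{1/3}$. Since also $W\le1$, the expectation $EW(X)$ is at most the bracket in the statement. Averaging over an ensemble preserves this bound, and Markov's inequality finishes the proof. $\square$

### 5.2 Off-median random projection trees

We now show that an RP tree separates any bounded set from any halfspace that lies at a positive distance from it. Fix $n$ distinct training points, a unit vector $e$ and a margin $\gamma\in(0,1]$. We consider measures $P$ and $Q$ concentrated, respectively, on
$$
\{x:\|x\|\le1,\ \langle e,x\rangle\ge\gamma\}\qquad\text{and}\qquad\{x:\langle e,x\rangle\le0\}.\tag{1}
$$
They may depend on the training points, but not on the randomness of the tree. We treat two settings together:

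- In the *general setting*, $\kappa>0$ and $\theta:=\min(\gamma,\kappa)$.
- In the *bounded setting*, $Q$ is also concentrated on the unit ball, $\kappa$ is arbitrary, and $\theta:=\gamma$.

Put $\sigma:=10^{-5}\theta$ and $\lambda:=\sqrt{1-\alpha^2}$, where $\alpha\in(0,1/4)$ is an absolute constant chosen in the proof of Lemma 2. All balls are closed. A probability measure is *regular at radius $\varrho$* if it is concentrated on a ball of radius $\varrho$, and either $\varrho\le\sigma$ or every ball of radius $\lambda\varrho$ has mass at most $\sigma^4$. A measure is *remote* if it is concentrated on $\{x:\|x\|>1/\sigma\}$.

Three lemmas prepare the separation theorem. All remaining proofs are in Appendix A. The first lemma reduces arbitrary measures to regular ones.

**Lemma 1.** *A finite measure $M$ concentrated on a ball of radius $\varrho$ is a sum $M_0+\sum_{i\ge1}M_i$ of restrictions of $M$ with the following properties. The measure $M_0$ is zero or a multiple of a measure regular at radius $\varrho$. Each $M_i$ with $i\ge1$ is concentrated on a ball of radius $\lambda\varrho$, and*
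$$
\sum_{i\ge1}|M_i|^{1/3}\le3\sigma^{-4}|M|^{1/3}.
$$

The second lemma says that a typical projection of a regular measure has no wide gaps near its middle. Given $v$, a *halfspace at level $s$* is either $\{x:\langle v,x\rangle\le s\}$ or $\{x:\langle v,x\rangle<s\}$.

**Lemma 2.** *Let $M$ be a probability measure concentrated on a ball with center $z$ and radius $\varrho$. Each of the following holds with probability at least $0.99$ over $v\sim N(0,I_d)$.*

*(a) $M\{x:|\langle v,x-z\rangle|\ge30\varrho\}\le1/9$.*

*(b) If $M$ is regular at radius $\varrho$, then for all halfspaces $H,H'$ at levels $s,s'$ and all $a,a'$ with $M(H)\ge a\ge1/8$ and $M(H')\le a'\le7/8$,*
$$
s'-s\le25\varrho|a'-a|+60\sigma\max(\varrho,1).
$$

*(c) If $M$ is regular at radius $\varrho>\sigma$, then $M\{x:\langle v,x\rangle\in[s,s']\}\le(s'-s)/\varrho+2\sigma$ for all $s\le s'$.*

The third lemma is the main step. When $P$ and $Q$ live on comparable scales, we compare the splits in the directions $v$ and $v+e$, and the margin prevents both from dividing all three measures alike. When $Q$ lives on a much larger scale, we compare $v$ and $-v$. This second comparison is the only place where $\kappa>0$ is needed.

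**Lemma 3.** *Let $P,Q$ be probability measures satisfying (1). Assume that $P$ is regular at a radius at most $1$. Assume that $Q$ is regular or remote in the general setting, and regular at a radius at most $1$ in the bounded setting. Split a node with $N\ge8/\sigma$ training points, and let $p=P(H(v))$, $q=Q(H(v))$ and $b=\lceil\beta N\rceil/N$. Then*
$$
E\Big[(pqb)^{1/3}+\big((1-p)(1-q)(1-b)\big)^{1/3}\Big]\le1-\frac{\sigma^2}{1536}.
$$

Applying Lemmas 1 and 3 at every node gives the separation theorem.

**Theorem 2.** *In both settings, if $P,Q$ satisfy (1) and have mass at most $1$, then the leaves of the RP tree satisfy*
$$
E\,\Phi(P,Q)\le\exp\big(C\log^2(2/\theta)-\theta^2h/C\big).
$$

Each $A_{ij}$ is a union of $O(\log(2/\varepsilon))$ sets which, after rescaling, have margin $\varepsilon/6$ from $B_{ij}$. Theorems 1 and 2 therefore yield the main result.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $\kappa>0$ and $\theta=\min(\varepsilon,\kappa)$. For all $k,m,n,\ell$, the natural classifier of an RP tree, or of an ensemble of RP trees, satisfies*
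$$
\mathcal R_\varepsilon^{\sup}\le m^3\exp\Big(C\log^2(2/\theta)-\frac{\theta^2}{C}\min(\ell,\log n)\Big).
$$
*For any $\kappa$, including $\kappa=0$, the same expression with $\theta=\varepsilon s_0/D$ bounds $\mathcal R_\varepsilon$ whenever the corpus points are at least $s_0$ apart and lie, together with the support of $\mu$, in a set of diameter $D$.*

For example, let $\beta=1/3$, or let $\beta$ be uniform on $[1/4,3/4]$. The risk is at most $\delta$ once both $\ell$ and $\log n$ exceed
$$
C\varepsilon^{-2}\big(\log(m/\delta)+\log^2(2/\varepsilon)\big).\tag{2}
$$
If each leaf stores its $k$ labels, a query costs one inner product per level, and no distance to a corpus point is computed.

## 6 Lower bounds

### 6.1 Splitting at or near the median

The dependence on $\kappa$ in Theorem 3 cannot be removed. In high dimensions, a median hyperplane nearly bisects each of two almost concentric balls of very different radii, so it fails to separate them.

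**Theorem 4.** *There is an absolute constant $\kappa_0>0$ such that the following holds. Let $m=2$ and $k=1$, and fix any $\varepsilon>0$, $n$ and $\ell$. In each case below there are a dimension, a corpus, and a query distribution with a density and bounded support for which the stated bound holds.*

*(a) For a single RP tree with $\kappa\le\kappa_0$, we have $\mathcal R_\varepsilon\ge e^{-C\kappa^2h}/C$.*

*(b) For an ensemble of any given number of median RP trees, we have $\mathcal R_\varepsilon\ge3/8-C\sqrt{2^\ell/n}$.*

By (a), the worst-case risk of the median tree is at least an absolute constant, whatever the sample size, the height and the approximation factor. This is compatible with consistency for each fixed distribution, because the hard distribution depends on $n$.

### 6.2 Arbitrary unsupervised partitions

The dependence on $\varepsilon$ is shared by every partitioning rule that ignores the corpus.

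**Theorem 5.** *There is an absolute constant $\varepsilon_0\in(0,\kappa_0]$ such that the following holds for $\varepsilon\le\varepsilon_0$, $m\ge2$ and $k=1$. Let a possibly randomized rule produce a partition into at most $n$ cells from $X_1,\dots,X_n$ alone. Let each cell then be assigned one label by any method, with full knowledge of the corpus. Then*
$$
\mathcal R_\varepsilon^{\sup}\ge n^{-C\varepsilon^2}/C.
$$
*Moreover, $\mathcal R_\varepsilon^{\sup}\ge1/C$ if $n\le m^{1/(C\varepsilon^2)}$.*

For $\delta$ below an absolute constant, Theorem 5 shows that worst-case risk $\delta$ requires $\log n\ge\log(m/\delta)/(C\varepsilon^2)$. This matches (2) whenever $\log(m/\delta)\ge\log^2(2/\varepsilon)$.

Theorem 4 extends to every $m\ge2$ by adding distant corpus points. Using it when $\kappa<\varepsilon$, and Theorem 5 otherwise, we obtain the order of the exponent for every law of $\beta$.

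**Corollary 1.** *Let $k=1$, $m\ge2$, $\varepsilon\le\varepsilon_0$ and $\theta=\min(\varepsilon,\kappa)$. For a single RP tree with $\ell=\infty$ and $\kappa>0$,*
$$
\frac1C\,n^{-C\theta^2}\le\mathcal R_\varepsilon^{\sup}\le m^3e^{C\log^2(2/\theta)}\,n^{-\theta^2/C}.
$$
*If $\kappa=0$, then $\mathcal R_\varepsilon^{\sup}\ge1/C$ for every $n$.*

## 7 Conclusion

The natural classifier can solve ANN search long before its cells become small. On an RP tree, it does so uniformly over dimensions and query distributions exactly when the split fractile is not identically $1/2$. For any fixed law with that property, the rate exponent has the best order available to an unsupervised partition.

**Limitations.** The constants are large and have not been optimized. The required training set is much larger than the corpus, so the results do not cover the common practice of training on the corpus alone. They also do not improve the worst-case time–space tradeoffs of purpose-built structures. We analyze only dense Gaussian directions, and we have not tested whether off-median splits help on benchmark data. Theorems 4(a) and 5 concern a single partition.

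**Future research directions.** It remains open whether the term $\log^2(2/\varepsilon)$ in (2) is needed. It would also be useful to know whether a forest can trade more trees and a larger candidate set for a training set of nearly linear size, and whether sparse directions admit a similar guarantee.

## A Proofs

### Proof of Lemma 1

As long as some ball of radius $\lambda\varrho$ holds more than a fraction $\sigma^4$ of the remaining mass, remove the remaining mass in that ball and call it $M_i$. If the process stops, let $M_0$ be what is left. Otherwise the remaining mass tends to zero, and we set $M_0=0$. We have $|M_i|\le(1-\sigma^4)^{i-1}|M|$. Sum the cube roots and use $1-(1-\sigma^4)^{1/3}\ge\sigma^4/3$. $\square$

### Proof of Lemma 2

The expectation of $\int\langle v,x-z\rangle^2\,dM(x)$ is at most $\varrho^2$. With probability at least $0.99$ the integral is at most $100\varrho^2$, and Chebyshev's inequality then gives (a). On this event, the levels in (b) satisfy $s>\langle v,z\rangle-30\varrho$ and $s'<\langle v,z\rangle+30\varrho$. This proves (b) when $\varrho\le\sigma$.

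Now let $\varrho>\sigma$. Translate and rescale so that $M$ is concentrated on the unit ball and every ball of radius $\lambda$ has mass at most $\sigma^4$. Let $U,U'$ be independent with law $M$.

If $\|x\|,\|u\|\le1$ and $\langle x,u\rangle\ge\alpha$, then $\|x-\alpha u\|^2\le1-\alpha^2=\lambda^2$. Hence $\Pr\{\langle U,U'\rangle\ge\alpha\}\le\sigma^4$. Also $\Pr\{\|U\|\le\lambda\}\le\sigma^4$. Thus, with probability at least $1-3\sigma^4$,
$$
\|U-U'\|^2/2\ge1-\alpha^2-\alpha\ge1-2\alpha.
$$

Let $\chi_v(\xi)=\int e^{\mathrm i\xi\langle v,x\rangle}dM(x)$. Then $E|\chi_v(\xi)|^2=Ee^{-\xi^2\|U-U'\|^2/2}$ and $E\chi_v(\xi)=Ee^{-\xi^2\|U\|^2/2}\ge e^{-\xi^2/2}$. Therefore
$$
E\big|\chi_v(\xi)-e^{-\xi^2/2}\big|^2\le e^{-(1-2\alpha)\xi^2}-e^{-\xi^2}+3\sigma^4.
$$

Let $Z$ be independent with the symmetric triangular density on $(-\sigma,\sigma)$. Its characteristic function takes values in $[0,1]$ and has integral $2\pi/\sigma$. Given $v$, let $f_v$ be the density of $\langle v,U\rangle+Z$. Let $\varphi$ be the standard normal density; convolving it with the law of $Z$ changes it by at most $\sigma$. Fourier inversion and the Cauchy–Schwarz inequality give
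$$
E\sup|f_v-\varphi|\le\frac1{2\pi}\int\big(e^{-(1-2\alpha)\xi^2}-e^{-\xi^2}\big)^{1/2}d\xi+\sqrt3\,\sigma+\sigma.
$$
By dominated convergence, we can fix an absolute $\alpha$ for which the first term is at most $10^{-5}$. The right side is then below $10^{-4}$. So $\sup|f_v-\varphi|\le0.01$ with probability at least $0.99$, and we work on this event.

Since $f_v\le1$,
$$
M\{x:\langle v,x\rangle\in[s,s']\}\le\int_{s-\sigma}^{s'+\sigma}f_v\le s'-s+2\sigma.
$$
After undoing the scaling, this is (c).

For (b), note that $\int_{-2}^2f_v>7/8$ and that $f_v\ge1/25$ on $[-2,2]$. The first fact implies $s>-2-\sigma$ and $s'<2+\sigma$. If $s'-s>2\sigma$, the second fact gives
$$
a'-a\ge M\{x:s<\langle v,x\rangle<s'\}\ge\int_{s+\sigma}^{s'-\sigma}f_v\ge\frac{s'-s-2\sigma}{25}.
$$
In either case $s'-s\le25|a'-a|+2\sigma$. Undoing the scaling proves (b). $\square$

### Proof of Lemma 3

For a fixed $\beta$, define
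$$
D(v):=|P(H(v))-\beta|+|Q(H(v))-\beta|.
$$
We first show that $ED^2\ge\sigma^2/4$, where the expectation is over $v$ and $\beta$.

*Case I: $Q$ is regular at a radius at most $100$.* Fix $\beta$. With probability at least $0.98$, Lemma 2(b) holds at $v$ for both $P$ and $Q$. Suppose that for such a $v$ we have $D(v)\le\sigma$ and $D(v+e)\le\sigma$. Write $t=t(v)$ and $t'=t(v+e)$.

Since $\langle e,x\rangle\ge\gamma$ for $P$-almost every $x$,
$$
P\{\langle v,x\rangle\le t'-\gamma\}\ge P(H(v+e))\ge\beta-\sigma,\qquad P\{\langle v,x\rangle\le t\}\le\beta+\sigma.
$$
Lemma 2(b) gives $t-t'+\gamma\le110\sigma$. Since $\langle e,x\rangle\le0$ for $Q$-almost every $x$,
$$
Q\{\langle v,x\rangle\le t\}\ge\beta-\sigma,\qquad Q\{\langle v,x\rangle\le t'\}\le Q(H(v+e))\le\beta+\sigma.
$$
Lemma 2(b) gives $t'-t\le11000\sigma$. Adding the two bounds yields $\gamma\le11110\sigma<\gamma$, a contradiction. Hence
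$$
\Pr\{D(v)>\sigma\}+\Pr\{D(v+e)>\sigma\}\ge0.98.
$$
The total variation distance between $N(0,I_d)$ and $N(e,I_d)$ is less than $0.4$. So $\Pr\{D(v)>\sigma\}\ge0.29$, and $ED^2\ge\sigma^2/4$.

*Case II: $Q$ is remote, or regular at a radius above $100$.* This occurs only in the general setting. Fix $\beta$ with $w:=|\beta-1/2|\ge\kappa/2$, so that $w\ge5\cdot10^4\sigma$.

Both $H(v)$ and the complement of $H(-v)$ are halfspaces for the direction $v$, at levels $t(v)$ and $-t(-v)$. Suppose $D(v)\le w/4$ and $D(-v)\le w/4$. Under each of $P$ and $Q$, the masses of these halfspaces are within $w/4$ of $\beta$ and $1-\beta$, respectively. In particular they lie in $[1/8,7/8]$, and the closed slab between the two levels has $Q$-mass at least $3w/2$. This is impossible for a set of $v$ of probability at least $0.98$:

- If $Q$ is regular, Lemma 2(b) for $P$ shows that the levels differ by at most $25\cdot5w/2+60\sigma\le63w$. By Lemma 2(c), the slab has $Q$-mass at most $0.63w+2\sigma<w$.
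- If $Q$ is remote, Lemma 2(a) for $P$ and the unit ball places both levels in $[-30,30]$. The expected $Q$-mass of $\{x:|\langle v,x\rangle|\le30\}$ is at most $60\sigma/\sqrt{2\pi}\le24\sigma$. With probability at least $0.99$, this mass is at most $2400\sigma<w$.

As $v$ and $-v$ have the same law, $\Pr\{D(v)>w/4\}\ge0.49$. Averaging over $\beta$,
$$
ED^2\ge\frac{0.49}{16}E\big[w^2\,\mathbb 1\{w\ge\kappa/2\}\big]\ge\frac{0.49}{16}\cdot\frac{3\kappa^2}{4}\ge\frac{\sigma^2}{4}.
$$

*From $D$ to the affinity.* Since $|b-\beta|\le1/N\le\sigma/8$, the triangle inequality in $L^2$ gives $E(|p-b|+|q-b|)^2\ge\sigma^2/16$.

Let $x,y,z\in[0,1]$ be the cube roots of $p,q,b$. Then $(p-b)^2\le(x-z)^2(x+z)^4\le8(x+y+z)(x-z)^2$, and similarly for $q$. Therefore
$$
\frac{p+q+b}{3}-xyz=\frac{x+y+z}{6}\big((x-y)^2+(x-z)^2+(y-z)^2\big)\ge\frac{(|p-b|+|q-b|)^2}{96}.
$$
By the AM–GM inequality, $((1-p)(1-q)(1-b))^{1/3}\le1-(p+q+b)/3$. Combine the last two inequalities and take expectations. $\square$

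### Proof of Theorem 2

Put $\omega=\sigma^2/1536$. Each measure in this proof is either declared remote or comes with the radius $\varrho$ of a ball on which it is concentrated. In the first case its *rank* is $0$. In the second case its rank is the least integer $s\ge0$ with $\lambda^s\varrho\le\sigma$. The radii attached to $P$ are at most $1$, and so are those attached to $Q$ in the bounded setting. Restricting a measure to a child keeps its radius and rank.

For a node $R$, let $\Phi_R$ be the sum defining $\Phi$, taken over the leaves below $R$. Let $\Psi(t,s)$ be the least nonnegative number such that
$$
E\,\Phi_R(P,Q)\le\Psi(t,s)\,\big(|P|\,|Q|\,\nu(R)\big)^{1/3}
$$
whenever the following conditions hold:

- $R$ has at least $8\cdot7^t/\sigma$ training points and depth at most $\ell-t$;
- $P,Q$ are finite measures on $R$ that satisfy (1) and whose ranks sum to at most $s$.

The expectation is over the splits at and below $R$. Hölder's inequality gives $\Psi\le1$. Set $\Psi(t,-1)=0$.

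Let $t\ge1$. Decompose each measure of positive rank by Lemma 1. For a measure of rank $0$, take $M_0=M$ and no other pieces. Since the cube root is subadditive,
$$
\Phi_R(P,Q)\le\Phi_R(P_0,Q_0)+\sum_{i\ge1}\Phi_R(P_0,Q_i)+\sum_{i\ge1}\Phi_R(P_i,Q).
$$
Every pair in the two sums has total rank at most $s-1$. The first term is zero, or else Lemma 3 applies to the normalizations of $P_0$ and $Q_0$. Both children of $R$ meet the conditions for $t-1$. Consequently,
$$
\Psi(t,s)\le(1-\omega)\Psi(t-1,s)+6\sigma^{-4}\Psi(t,s-1).
$$
With $K=12/(\sigma^4\omega)$, induction on $t+s$ gives
$$
\Psi(t,s)\le K^s(1-\omega/2)^t,
$$
because the induction hypothesis bounds the right side of the recursion by $K^s(1-\omega/2)^{t-1}\big((1-\omega)+\omega/2\big)$.

At the root, give $P$ the radius $1$. In the bounded setting, do the same for $Q$. In the general setting, write $Q$ as a remote measure plus a measure of radius $1/\sigma$, and use subadditivity once more. The ranks sum to at most $C\log(1/\sigma)$, so $K^s\le\exp(C\log^2(2/\theta))$.

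If $n\ge8/\sigma$, take $t=\min(\ell,\lfloor\log_7(n\sigma/8)\rfloor)\ge h/2-C\log(1/\sigma)$, which gives the claim. If $n<8/\sigma$, the claimed bound exceeds $1$ for a suitable $C$, while $\Phi\le1$. $\square$

### Proof of Theorem 3

We check the two ingredients of Theorem 1.

*Cell masses.* We show that $\delta=1/n$ and $\Lambda=C(1+h)^2$ are admissible. This is trivial for $n<100$, since $\nu(R)\ge1/n$. Let $n\ge100$ and $L=\lfloor7h\rfloor$, so that $L\le n/2$.

Draw a direction in advance for every position in the binary tree, and condition on these directions. A cell of depth $t$ is determined by its position and by the indices of the $t$ training points that define its thresholds. So there are at most $\Gamma=(2n)^{L+1}$ descriptions of possible leaves.

Fix a description and condition on the points it names. This fixes a set $R$, and at least $n/2$ other training points remain independent draws from $\mu$. If $n\mu(R)\ge16\log(n\Gamma)$, the Chernoff bound shows that fewer than $n\mu(R)/4$ of them fall in $R$ with probability at most $1/(n\Gamma)$. By a union bound, with probability at least $1-1/n$, every leaf $R$ with $N_R$ training points satisfies
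$$
n\mu(R)\le4N_R+16\log(n\Gamma)\le4N_R+16(2L+3)\log n.
$$
Since $N_R\ge\max(1,n7^{-L})$, we have $\log n\le2L+\log N_R\le(2L+1)N_R$. Hence $\mu(R)\le C(1+h)^2\nu(R)$.

*Margins.* Fix $i\ne j$. Let $s=\|c_i-c_j\|$, $e=(c_j-c_i)/s$ and $z=(c_i+c_j)/2$. Then $B_{ij}=\{y:\langle e,y-z\rangle\le0\}$.

For $x\in A_{ij}$, write $a=\|x-c_i\|$ and $b=\|x-c_j\|$. From $a>(1+\varepsilon)b$ and $\varepsilon\le1$ we get $a-b>\varepsilon(a+b)/3$. The triangle inequality gives $a-b\le s\le a+b$. Therefore
$$
s\le a+b<\frac{3s}{\varepsilon},\qquad\|x-z\|\le\frac{a+b}2,\qquad\langle e,x-z\rangle=\frac{a^2-b^2}{2s}\ge\frac{\varepsilon(a+b)}6.\tag{3}
$$
Divide $A_{ij}$ into at most $\log_2(6/\varepsilon)$ sets according to the integer $u\ge0$ with $2^us\le a+b<2^{u+1}s$. By (3), the map $x\mapsto(x-z)/(2^us)$ takes the $u$-th set and $B_{ij}$ into the two sets in (1), with $\gamma=\varepsilon/6$. The construction of the tree commutes with this map.

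The training points are almost surely distinct. Conditionally on them, Theorem 2 and subadditivity give
$$
E\,\Phi(\mu|_{A_{ij}},\nu|_{B_{ij}})\le\exp\big(C\log^2(2/\theta)-\theta^2h/C\big),\qquad\theta=\min(\varepsilon,\kappa).
$$

Now apply Theorem 1. We have $\delta=1/n\le e^{-h}$. The factor $(1+h)^2$ is absorbed by halving the rate, at the cost of a factor $C\theta^{-4}$. This proves the first claim.

For the second claim, use the single map $x\mapsto(x-z)/D$. It takes the support of $\mu$ into the unit ball, and by (3) the margin is at least $\varepsilon s_0/(6D)$. Apply Theorem 2 in the bounded setting and conclude in the same way. $\square$

### Proof of Theorem 4

*The instance.* Work in $\mathbb R^d\times\mathbb R$, with $c_1=(0,0)$ and $c_2=(0,4+4\varepsilon)$. Let $U$ be uniform in the unit ball of $\mathbb R^d$, and let $V$ be independent and uniform on $[-1/d,1/d]$. With probability $3/8$ a point has *type 1* and equals $(U,V)$. Otherwise it has *type 2* and equals $c_2+(dU,V)$.

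The nearest neighbor of a point of type $j$ is $c_j$. A query of type 1 is within $\sqrt2$ of $c_1$ and at least $3+4\varepsilon$ from $c_2$, so the label 2 is not $\varepsilon$-correct for it. We condition on a query of type 1. The classifier then fails if $\hat\eta_1(X)<1/2$.

*The limit $d\to\infty$.* Fix $n$, $\ell$ and the number of trees, and condition on the types. Divide the points of type 2 by $d$. The Gram matrix of the resulting $n+1$ vectors, including the query, tends to the identity in probability. Their projections on the directions of the finitely many possible nodes therefore converge jointly in law to independent standard normals.

So in the limit, the orderings of the original projections are independent across nodes and have the following law. Each point of type 2 is *low* or *high* according to a fair coin. The low points come first, then the points of type 1 in uniformly random order, and then the high points. The output of the classifier depends only on the types, the orderings and the fractiles, so its failure probability converges. It suffices to prove both bounds in this limit model and then enlarge $C$.

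*One split.* Suppose the query's node has $N$ training points, of which a share $a$ have type 1. Put $N_2=(1-a)N$, $r=\lceil\beta N\rceil$ and $b=r/N$. Let $J\sim\mathrm{Bin}(N_2,1/2)$ be the number of low points.

The number of type 2 points in the left child is the point of the interval $[r-aN,r]$ closest to $J$. This interval contains $bN_2$, so that number is within $|J-bN_2|$ of $bN_2$. Let $\Delta$ be the larger value of $|a'-a|$ over the two children, where $a'$ is the child's share of type 1. Each child has at least $N/7$ points, so $\Delta\le7|J-bN_2|/N$ and
$$
E\Delta^2\le C(\kappa^2+1/N).\tag{4}
$$

*Part (b).* We may assume $n\ge2^\ell$. The share at the root satisfies $E|a-3/8|\le n^{-1/2}$. A node of depth $t$ in a median tree has at least $\lfloor n2^{-t}\rfloor$ points. Summing the square roots of (4) along the query's path shows that the share in its leaf satisfies $E|a-3/8|\le C\sqrt{2^\ell/n}$. The same bound holds for $\hat\eta_1(X)$, which is the average of these shares over the trees. Markov's inequality gives $\Pr\{\hat\eta_1(X)\ge1/2\}\le C\sqrt{2^\ell/n}$, which proves (b).

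*Part (a), large nodes.* Define
$$
f(a)=\big(\max\{1-(8a-3)^2,0\}\big)^2,\qquad u(a)=f(a)/a,\qquad u(0)=0.
$$
Both functions vanish outside $(1/4,1/2)$, and $u\le4$. For $|a'-a|\le1/40$,
$$
f(a')\ge f(a)+f'(a)(a'-a)-1024f(a)(a'-a)^2.\tag{5}
$$
To see this, use the variable $x=8a-3$, which changes by at most $1/5$. As a function of $x$, $f$ is continuously differentiable, has second derivative at least $-4$ away from $\pm1$, and is convex on each component of $\{|x|\ge3/5\}$. If $|x|\ge4/5$, convexity gives (5). If $|x|<4/5$, then $f(a)>1/8$, and Taylor's formula gives (5).

Condition on $\beta$ and on the ordering of the training points. The query is uniform among the $aN+1$ positions relative to the type 1 training points. Thus it enters a child of size $N'$ and share $a'$ with probability at least $a'N'/(aN+1)$. Moreover, $\sum(N'/N)a'=a$, where the sum is over the two children, so the linear terms in (5) cancel. Write $a^+$ for the share in the query's child. For $a\in(1/4,1/2)$,
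$$
E\,u(a^+)\ge\frac{N}{aN+1}\,E\sum\frac{N'}{N}f(a')\ge u(a)\,\frac{aN}{aN+1}\,\big(1-1600\,E\Delta^2\big).
$$
Here we used (5) when $\Delta\le1/40$, and $f\ge0$ otherwise. By (4), there are absolute constants $\kappa_0,N_*,C_1$ such that, for $\kappa\le\kappa_0$ and $N\ge N_*$,
$$
E\,u(a^+)\ge u(a)\exp\big(-C_1(\kappa^2+1/N)\big).
$$
This also holds trivially when $u(a)=0$.

Let $a^{(t)}$ and $N^{(t)}$ be the share and the size of the query's node at depth $t$. Stop at the first node that is a leaf or has fewer than $N_*$ points. Since $N^{(t+1)}\le6N^{(t)}/7$, the process
$$
u(a^{(t)})\exp\big(C_1\kappa^2t+6C_1/N^{(t)}\big)
$$
is a submartingale up to this time, which is at most $7h$. Since $u(3/8)=8/3$, the law of large numbers lets us enlarge $N_*$ so that $E\,u(a^{(0)})\ge1$ for $n\ge N_*$. Hence the share at the stopping node is below $1/2$ with probability at least $\frac14\exp(-7C_1\kappa^2h-6C_1)$. If $n<N_*$, we stop at the root, and this probability is at least $(5/8)^{N_*}$.

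*Part (a), small nodes.* At most $N_*$ splits remain. At each of them, with probability at least $2^{-N_*}/N_*$, exactly $\min(N_2,N-r)$ points are high and the query is last among the points of type 1. Then at least $r$ training points precede the query, so it goes right. The share of type 2 in the right child is at least $\min(N_2/(N-r),1)\ge N_2/N$. So, with probability at least an absolute constant, the share of type 1 does not increase after the stopping time. This proves (a). $\square$

### Proof of Theorem 5

We use a random corpus with $m'\in\{2,m\}$ relevant points. The other $m-m'$ points are placed so far away that they are never $\varepsilon$-correct. Let $d=\lceil C_2\log(nm')\rceil$, where $C_2\ge8$ is a large absolute constant. Let $\mu$ be uniform on $S^{d-1}\times\{0\}\subset\mathbb R^{d+1}$.

*Two distant queries share a cell.* Given the partition and $X$, draw $X'$ from $\mu$ conditioned on the cell of $X$. Given the partition, $X'$ also has law $\mu$. For a unit vector $x$ and $0\le t<1$, the cap $\{y:\langle x,y\rangle\ge t\}$ has uniform measure at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Summing over the cells of positive mass,
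$$
\Pr\{\langle X,X'\rangle>1/2\}\le\sum_R\int_R\frac{e^{-d/8}}{\mu(R)}\,d\mu\le ne^{-d/8}\le\frac12.\tag{6}
$$

*The corpus.* Draw $w_1,\dots,w_{m'}\sim N(0,I_d)$ independently. As the partition ignores the corpus, these vectors are independent of $(X,X')$. The Chernoff bound gives $\Pr\{\|w_j\|^2>4d\}\le e^{-0.8d}$. So, outside an event of probability at most $m'e^{-0.8d}\le e^{-d/2}$, we may set
$$
c_j=\Big(w_j/\sqrt d,\ \sqrt{4-\|w_j\|^2/d}\Big).
$$
On the exceptional event, choose any corpus.

For $x$ in the support of $\mu$, we have $\|x-c_j\|^2=5-2\langle w_j,x\rangle/\sqrt d\le9$. Let $G(x)=\max_j\langle w_j,x\rangle$. If $j$ is $\varepsilon$-correct for $x$ and $\varepsilon\le1$, then $\|x-c_j\|^2-r_1(x)^2\le27\varepsilon$, that is, $G(x)-\langle w_j,x\rangle\le13.5\,\varepsilon\sqrt d$. Hence one label can be $\varepsilon$-correct for both $X$ and $X'$ only if
$$
\Omega:=G(X)+G(X')-G(X+X')\le27\varepsilon\sqrt d.
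$$
The two queries receive the same label and have the same failure probability. Averaging over the corpus gives
$$
2\mathcal R_\varepsilon^{\sup}\ge\Pr\{\Omega>27\varepsilon\sqrt d\}-e^{-d/2}.\tag{7}
$$
By (6), at the cost of a factor $1/2$ in the first term, we may condition on $X=x$ and $X'=x'$ with $\langle x,x'\rangle\le1/2$.

*The first bound.* Take $m'=2$ and $w=w_1-w_2$. If $\langle w,x\rangle>t$ and $\langle w,x'\rangle<-t$ for some $t\ge0$, then $\Omega=\min(\langle w,x\rangle,-\langle w,x'\rangle)>t$. The variables $\xi=\langle w,x-x'\rangle/2$ and $\xi'=\langle w,x+x'\rangle/2$ are independent centered normals, with variances at least $1/2$ and at most $2$, respectively. Thus
$$
\Pr\{\Omega>t\mid X=x,X'=x'\}\ge\Pr\{\xi>t+1\}\Pr\{|\xi'|\le1\}\ge e^{-Ct^2}/C.
$$
Now (7) gives $2\mathcal R_\varepsilon^{\sup}\ge e^{-C\varepsilon^2d}/C-e^{-d/2}$, where $C$ does not depend on $C_2$. For $\varepsilon_0$ small and $C_2$ large, the second term is at most half of the first. Since $d\le C_2\log(2n)+1$, the first bound follows.

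*The second bound.* Take $m'=m$. For a unit vector $x$, $G(x)$ is the maximum of $m$ independent standard normals, so $EG(x)\ge\sqrt{\log m}/C$ and $EG(x)^2\le C\log m$. Since $\|x+x'\|\le\sqrt3$,
$$
E\Omega=(2-\|x+x'\|)\,EG(x)\ge\sqrt{\log m}/C,\qquad E\Omega^2\le C\log m.
$$
As $\Omega\ge0$, the Paley–Zygmund inequality gives $\Pr\{\Omega>\sqrt{\log m}/C_3\}\ge1/C_3$, conditionally on $x,x'$, for an absolute constant $C_3$.

Choose $C_2$ so large that $e^{-d/2}\le1/(4C_3)$. If $n\le m^{1/(C\varepsilon^2)}$, then
$$
\varepsilon^2d\le\frac{C_2}{C}\log m+\varepsilon_0^2(C_2\log m+1).
$$
For $C$ large and $\varepsilon_0$ small, this gives $27\varepsilon\sqrt d\le\sqrt{\log m}/C_3$. Then (7) yields $\mathcal R_\varepsilon^{\sup}\ge1/(8C_3)$. $\square$
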